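# Wasserstein distributional attacks without labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient attacks on a neural network read the true label of each image. A Wasserstein distributional threat model constrains only the law of the attacked data, and we ask whether the labels are then needed. We call an attack *blind* if it is a Markov kernel acting on the image alone. The first-order sensitivity of the loss to blind attacks turns out to be a Sobolev distance to a cone of Bayes losses. From this we determine when labels are worthless, to first order, against every Bayes network. With two classes they always are. With three classes this happens exactly for the cross entropy and the $\mathcal W_2$ distance. With $m\ge4$ classes the norm must also be Euclidean. In that setting a Langevin diffusion is an optimal attack, although it ignores the network and preserves the law of the images. For the $l_\infty$ norm, labels are worth a budget factor of order $\sqrt m$ in the worst case. For two classes, blind and unrestricted adversarial training have the same optimal value at every budget. Accuracy behaves differently: withholding labels reduces the accuracy lost by the Bayes classifier from order $\delta^{p/(p+1)}$ to order $\delta^{2p/(2p+1)}$.

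## 1 Introduction

A worst-case analysis depends on what the opponent knows. Since Blackwell (1953), decision theory has distinguished between degrading a signal and manipulating it with knowledge of the hidden state. In image classification the hidden state is the label. Sensor noise, compression and attackers without ground truth all act on the image alone, whereas standard adversarial attacks (AA) differentiate the loss at the true label.

Bai, He, Jiang and Obłój (2023) study AA through Wasserstein distributionally robust optimization (W-DRO). Their attacker may produce any law within distance $\delta$ of the clean data. This raises the loss by $\delta\Upsilon+o(\delta)$, and one gradient step at the true label achieves that gain. Their algorithm measures the distance with an optimal transport solver, which the implementation replaces by pairing every image with its perturbed copy.

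When labels are available, this replacement does not change the optimal value. Without labels it changes a great deal. Take two classes $N(\pm\mu,I)$ and an independent standard Gaussian $\xi$. The map
$$x\mapsto ax+\sqrt{1-a^2}\,\xi,\qquad a=1-\delta/\|\mu\|_2,$$
ignores the label and moves a typical image by order $\sqrt\delta$. Yet it produces $N(\pm a\mu,I)$, exactly the law obtained by reading the label and pushing each image a distance $\delta$ towards the other class. We ask how far this phenomenon extends.

We obtain four results. **1)** We compute the first-order sensitivity of any Lipschitz loss to blind attacks, for any norm and any $1<p<\infty$. **2)** We classify the losses, norms and Wasserstein orders for which labels never help against the Bayes network. For the cross entropy and $p=2$, we find the order of the largest possible advantage. **3)** For two classes, arbitrary data and any budget, we show that every attack can be degraded into an admissible blind one. **4)** We find the exact order of the accuracy that blind attacks take from the Bayes classifier.

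## 2 Related Work

**Adversarial Attack (AA).** FGSM (Goodfellow et al., 2015) and PGD (Madry et al., 2018) use the true label. Kurakin et al. (2017) and Miyato et al. (2019) use the network's prediction instead, and keep a bound on the displacement of each image. Distributional threat models go back to Staib and Jegelka (2017) and Sinha et al. (2018). The subsequent attacks and training methods of Bai et al. (2023, 2025), Le et al. (2025) and Yam and Lau (2026) allow perturbations to depend on the label.

**Comparison of Experiments.** Blind attacks are the garblings of Blackwell (1953). Wang et al. (2021) relate robust learning to privacy. Basciftci et al. (2016) compare privacy mechanisms that see the sensitive variable with those that do not, charging each mechanism for its own distortion. Jiao et al. (2015) characterize the logarithmic loss by a data processing axiom. Their characterization differs from ours but also has an exception for two classes. For $p=\infty$, our Theorem 4.7 is close to the existence of least favorable pairs (Huber and Strassen, 1973; Frank and Niles-Weed, 2024), and we claim novelty for it only when $p<\infty$.

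**Distributionally Robust Optimization (DRO).** Bartl et al. (2021) derived the W-DRO sensitivity, also under linear constraints. Adapted, causal and martingale constraints were treated by Bartl and Wiesel (2023), Jiang and Obłój (2024) and Sauldubois and Touzi (2024). Like those constraints, ours leads to a projection of the gradient. It is, however, an order constraint on the law, and its multipliers form an infinite-dimensional cone of possibly discontinuous functions. We know of no earlier sensitivity result under the Blackwell order.

## 3 Preliminaries

**Image Classification Task.** Images lie in $\mathcal X=[0,1]^n$ and labels in $\mathcal Y=\{1,\dots,m\}$, with $m\ge2$. For a probability $Q$ on $\mathcal X\times\mathcal Y$, put
$$Q_y=Q(\cdot\times\{y\}),\qquad Q_X=\sum_yQ_y,\qquad \eta^Q_y=dQ_y/dQ_X .$$
The clean data have law $P$ and posterior $\eta=\eta^P$. For $\phi:\mathcal X\to\mathbb R^m$ we write $\mathbf E_Q\phi=\sum_y\int\phi_y\,dQ_y$. A network $f$ and a loss $L$ enter through $J_y(x)=L(f(x),y)$.

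**Proper Losses.** Let $\Delta$ be the open probability simplex in $\mathbb R^m$. A *regular proper loss* is a $C^2$ map $\ell:\Delta\to\mathbb R^m$ such that $\langle\pi,\ell(\pi)\rangle\le\langle\pi,\ell(\pi')\rangle$ for all $\pi,\pi'\in\Delta$, and whose entropy $H(\pi)=\langle\pi,\ell(\pi)\rangle$ has negative definite Hessian. It is *logarithmic* if $\ell_y(\pi)=-c\log\pi_y+c_y$ for constants $c>0$ and $c_y$. The *Bayes network* reports $\eta(x)$ and has loss $J=\ell\circ\eta$. For the cross entropy we denote this loss by $J^*_y=-\log\eta_y$.

**Wasserstein Distances.** Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual $\|\cdot\|_*$, and let $1/p+1/q=1$. The distance $\mathcal W_p(P,Q)$ is the least $L^p$ norm of $\|X-X'\|$ over triples $(X,X',Y)$ with $(X,Y)\sim P$ and $(X',Y)\sim Q$. In particular, labels never change. The closed ball $B_\delta(P)$ is convex and weakly compact. Unless stated otherwise, $1<p<\infty$.

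## 4 Blind Distributional Robustness: adversarial attacks and training

**Blind W-DRO Formulation.** A Markov kernel $K$ on $\mathcal X$ turns $P$ into the law $PK$ with $(PK)_y=P_yK$. The kernel may be designed with knowledge of $P$ and of the network, but it does not see the label of the image it acts on. Set
$$B^{\rm bl}_\delta(P)=\{PK:\mathcal W_p(P,PK)\le\delta\},\qquad V^{\rm bl}(\delta)=\sup_{Q\in B^{\rm bl}_\delta(P)}\mathbf E_QJ,\qquad V(\delta)=\sup_{Q\in B_\delta(P)}\mathbf E_QJ .$$

It matters that the constraint is on the law. Suppose the kernel's own displacement were bounded by $\delta$ in $L^p$. For $J\in C^1$ its gain would be $\mathbf E\langle\sum_y\eta_y\nabla J_y(X),X'-X\rangle+o(\delta)$. For a Bayes network $\sum_y\eta_y\nabla J_y=0$, so there would be no first-order gain.

**Blind W-DRO Sensitivity.** Our asymptotic results concern overlapping classes.

**Assumption 4.1.** Each $P_y$ has a density $\rho_y$ that is bounded above and away from zero, and $\eta$ is Lipschitz. We write $\rho=\sum_y\rho_y$.

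On the Sobolev space $\mathcal E=W^{1,q}((0,1)^n;\mathbb R^m)$ define
$$\Upsilon(\phi)=\Big(\sum_y\int\|\nabla\phi_y\|_*^q\,dP_y\Big)^{1/q},\qquad \mathcal C=\big\{\psi\in\mathcal E:\langle\eta(x),\psi(x')-\psi(x)\rangle\ge0\ \text{ for a.e. }(x,x')\big\}.$$
For Lipschitz $J$, Bai et al. (2023, Theorem 4.1) give $V(\delta)=V(0)+\delta\Upsilon(J)+o(\delta)$. The closed convex cone $\mathcal C$ consists of losses of decision rules that are already optimal for $P$. It contains $\ell\circ\eta$ for every regular proper loss.

**Theorem 4.1.** *Under Assumption 4.1, for every Lipschitz $J$,*
$$V^{\rm bl}(\delta)=V(0)+\delta\,\Upsilon^{\rm bl}(J)+o(\delta),\qquad\text{where}\qquad\Upsilon^{\rm bl}(J)=\min_{\psi\in\mathcal C}\Upsilon(J+\psi).$$

The proof is in Appendix A. The ratio $\Upsilon/\Upsilon^{\rm bl}$ is the factor by which a blind attacker must enlarge a small budget to make up for the labels. For two classes the minimum has a closed form.

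**Corollary 4.2.** *Suppose in addition that $m=2$, the threat model is $(\mathcal W_2,l_2)$, and $\nabla\eta_1\ne0$ a.e. Put*
$$\alpha=\mathbf E_P[\langle\nabla(J_2-J_1),\nabla\eta_1\rangle\mid\eta_1],\qquad\beta=\mathbf E_P[\|\nabla\eta_1\|_2^2\mid\eta_1].$$
*Then, with $\alpha^-=\max(-\alpha,0)$,*
$$\Upsilon^{\rm bl}(J)^2=\Upsilon(J)^2-\mathbf E_P\big[\eta_1\eta_2(\alpha^-)^2/\beta\big].$$

For the cross entropy, $J_2-J_1$ is the logit difference $f_1-f_2$. Labels therefore help only against a network whose gradient points the wrong way on average over entire level sets of the posterior.

**Diffusion Attack.** Let $T_t$ be the Markov semigroup on $L^2(P_X)$ associated with the Dirichlet form $\int\langle\nabla u,\nabla w\rangle\,dP_X$ on $W^{1,2}$. For smooth $\rho$ it describes the reflected diffusion $dX_t=\nabla\log\rho(X_t)\,dt+\sqrt2\,dW_t$.

**Proposition 4.3.** *Under Assumption 4.1 and the $(\mathcal W_2,l_2)$ threat model, $(PT_t)_X=P_X$. For every Lipschitz $J$,*
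$$\mathcal W_2(P,PT_t)\le t\,\Upsilon(J^*)+o(t),\qquad\mathbf E_{PT_t}J=V(0)+t\,\mathbf E_P\langle\nabla J,\nabla J^*\rangle+o(t).$$

Taking $J=J^*$ shows that the diffusion is first-order optimal against the Bayes network among *all* attacks. The task enters only through the running time $t\sim\delta/\Upsilon(J^*)$. No test applied to the unlabeled attacked images can detect it. Against another network, it achieves a fraction of the optimal gain equal to the cosine between $\nabla J$ and $\nabla J^*$ in $L^2(P)$.

The calculation, in Appendix B, rests on the gradient flow structure of Jordan et al. (1998); see Wibisono et al. (2017) for the derivative of the mutual information. Langevin sampling has also been proposed as a defense (Hill et al., 2021).

**Value of the Labels.** The next theorem shows which features of this setting are essential.

**Theorem 4.4.** *Fix $n$, $m$, $p$, a norm and a regular proper loss $\ell$. The identity $\Upsilon^{\rm bl}(\ell\circ\eta)=\Upsilon(\ell\circ\eta)$ holds for every $P$ satisfying Assumption 4.1 if and only if one of the following holds:*

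*(i) $m=2$;*

*(ii) $m=3$, $p=2$ and $\ell$ is logarithmic;*

*(iii) $m\ge4$, $p=2$, $\ell$ is logarithmic and the norm comes from an inner product.*

The two distributional threat models tested by Bai et al. (2023), namely $(\mathcal W_2,l_2)$ and $(\mathcal W_2,l_\infty)$, thus behave differently from four classes on. We can quantify the difference.

**Theorem 4.5.** *Let $p=2$. Under Assumption 4.1, for every norm and every dimension,*
$$\Upsilon(J^*)\le\tfrac12\big(1+\sqrt{m-1}\big)\,\Upsilon^{\rm bl}(J^*).$$
*For the $l_\infty$ norm and $n\ge m/2$, some such $P$ satisfies $\Upsilon(J^*)>\frac18\sqrt m\,\Upsilon^{\rm bl}(J^*)$.*

With ten classes, labels are worth at most a factor of two. Corollary 4.2 and Theorems 4.4 and 4.5 are proved in Appendix C.

**Adversarial Training.** We now let the defender respond, and write $V(\delta;f)$ and $V^{\rm bl}(\delta;f)$ to show the dependence on the network.

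**Proposition 4.6.** *Under Assumption 4.1, let $\ell$ be a regular proper loss and let $f$ range over continuous maps $\mathcal X\to\Delta$. Then*
$$\inf_fV^{\rm bl}(\delta;f)=\mathbf E_P[\ell\circ\eta]+\delta\,\Upsilon^{\rm bl}(\ell\circ\eta)+o(\delta),$$
*and the same holds with $V$ and $\Upsilon$ in place of $V^{\rm bl}$ and $\Upsilon^{\rm bl}$.*

Theorem 4.4 therefore also decides when the two training problems agree to first order. For two classes they agree exactly, with no assumption on the data.

**Theorem 4.7.** *Let $m=2$, $1\le p\le\infty$ and $\delta\ge0$, and let $P$ be arbitrary. For every $Q\in B_\delta(P)$ there are kernels $K,K'$ with*
$$PK=QK'\in B_\delta(P).$$
*Consequently, if $L(\cdot,y):\mathbb R^2\to[0,\infty)$ is convex for each $y$, then $\inf_fV^{\rm bl}(\delta;f)=\inf_fV(\delta;f)$, the infima being over continuous $f:\mathcal X\to\mathbb R^2$.*

Both results are proved in Appendix D. There we also show that the equality in Theorem 4.7 can fail for every $m\ge3$.

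## 5 Performance Bounds

**Bounds on Adversarial Accuracy.** Let $g(x)\in\arg\max_y\eta_y(x)$ be a Borel Bayes classifier, and let $S=\{(x,y):g(x)=y\}$. Unlike Bai et al. (2023), we break ties instead of counting them as errors. Put
$$A=P(S),\qquad A_\delta=\inf_{Q\in B_\delta(P)}Q(S),\qquad A^{\rm bl}_\delta=\inf_{Q\in B^{\rm bl}_\delta(P)}Q(S).$$
Let $\tau(x)$ be the gap between the two largest entries of $\eta(x)$.

**Assumption 5.1.** The posterior $\eta$ is $C^1$, and $P_X(\tau\le t)\le Ct$ for all $t>0$. At some interior point of $\mathcal X$, exactly two classes $i,j$ maximize $\eta$, and $\nabla(\eta_i-\eta_j)\neq0$.

**Theorem 5.1.** *Let $1\le p\le\infty$. Under Assumptions 4.1 and 5.1, as $\delta\to0$,*
$$A-A_\delta\asymp\delta^{\frac p{p+1}},\qquad A-A^{\rm bl}_\delta\asymp\delta^{\frac{2p}{2p+1}},$$
*where both exponents equal $1$ for $p=\infty$. The second order is attained by attacks that preserve $P_X$.*

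The first estimate reflects the known form of worst-case probabilities (Gao and Kleywegt, 2023) and is included for comparison. The proof is in Appendix E. Under $(\mathcal W_2,l_2)$, labels add nothing to the first-order cross entropy of the Bayes network. Yet they raise its loss of accuracy from order $\delta^{4/5}$ to order $\delta^{2/3}$.

## 6 Limitations and future work

**Limitations.** These are population results, and we report no experiments. When the label is a function of the image, a kernel can recover it and blindness is no restriction. Blind attacks may move individual images much farther than $\delta$, which a constraint on laws permits. Our remainder terms are not uniform in the dimension.

**Future work.** We leave open the sensitivity for $p\in\{1,\infty\}$, the constant in the blind rate of Theorem 5.1, and the best constant in Theorem 4.5. The diffusion attack needs only the score $\nabla\log\rho$, so it could be tested with a pretrained generative model.

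## A Blind W-DRO Sensitivity

We use one consequence of the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). Suppose a weakly continuous curve of measures solves $\partial_s\mu_s+\operatorname{div}(w_s\mu_s)=0$ on $\mathbb R^n$. Then $\mu_0$ can be transported to $\mu_t$ at $\|\cdot\|^p$-cost at most
$$t^{p-1}\int_0^t\!\!\int\|w_s\|^p\,d\mu_s\,ds.\tag{1}$$

Elements of $\mathcal C$ need not be continuous, and attacked laws may be singular. We therefore first smooth an attack in a way that keeps it blind.

**Lemma A.1.** *For each $\vartheta\in(0,1)$ there is $C_\vartheta$ with the following property. For every $\delta>0$ and $Q\in B^{\rm bl}_\delta(P)$ there is a kernel $\tilde K$ with bounded density such that $\tilde Q=P\tilde K$ satisfies $\mathcal W_p(Q,\tilde Q)\le2\vartheta\delta$ and*
$$|\mathbf E_{\tilde Q}\phi-\mathbf E_P\phi|\le C_\vartheta\,\delta\,\Upsilon(\phi)\qquad\text{for all }\phi\in\mathcal E.$$

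*Proof.* For $x\in\mathcal X$ let $U(x,r)=\{z\in\mathcal X:\|z-x\|\le r\}$. Its volume is comparable to $\min(r,1)^n$. For $\phi\in C^1(\mathcal X;\mathbb R^m)$, let $G(x)$ be the supremum over $r$ of the average of $\sum_y\|\nabla\phi_y\|_*$ on $U(x,r)$. Since $q>1$, the Hardy–Littlewood maximal inequality gives $\|G\|_{L^q(P_X)}\le C\Upsilon(\phi)$.

Integrating along segments from $x$ shows that the average of $|\phi_y-\phi_y(x)|$ on $U(x,r)$ is at most $CrG(x)$. If $\|x-x'\|\le R$, then $U(x',\vartheta R)\subset U(x,2R)$, and hence
$$\frac1{|U(x',\vartheta R)|}\int_{U(x',\vartheta R)}|\phi_y(z)-\phi_y(x)|\,dz\le C\vartheta^{-n}R\,G(x).\tag{2}$$
The same estimate with $\vartheta=1$, used for the pairs $(x,x')$ and $(x',x')$, gives the pointwise inequality of Hajłasz (1996):
$$|\phi_y(x)-\phi_y(x')|\le C\|x-x'\|\,(G(x)+G(x')).\tag{3}$$

Write $Q=PK$, and let $(X,X',Y)$ be an optimal coupling of $P$ and $Q$. Draw $\bar X$ from the conditional law of $X$ given $X'$, conditionally independently of $(X,Y)$. Put $R=\delta+\|\bar X-X'\|$ and draw $X''$ uniformly from $U(X',\vartheta R)$.

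Given $X'$, the point $X''$ is independent of $Y$. Its conditional law $K_1$ has a bounded density because $R\ge\delta$. So $(X'',Y)$ has law $\tilde Q=P\tilde K$, where $\tilde K=KK_1$ has a bounded density. Also $\|R\|_{L^p}\le2\delta$, which bounds $\mathcal W_p(Q,\tilde Q)$ as claimed. By (2) and (3),
$$\mathbf E|\phi_Y(X'')-\phi_Y(X)|\le C\vartheta^{-n}\,\mathbf E[R\,G(\bar X)]+C\,\mathbf E\big[\|X-\bar X\|(G(X)+G(\bar X))\big].$$
Both $X$ and $\bar X$ have law $P_X$, and $\|X-\bar X\|$ has $L^p$ norm at most $2\delta$. Hölder's inequality gives the estimate for $\phi\in C^1$. It extends to $\mathcal E$ by density, since $P$ and $\tilde Q$ have bounded densities. ∎

**Proof of Theorem 4.1.** *Upper bound.* Fix $\psi\in\mathcal C$, $\vartheta\in(0,1)$ and $\phi\in C^1(\mathcal X;\mathbb R^m)$. Given $Q\in B^{\rm bl}_\delta(P)$, take $\tilde Q$ from the lemma, and let $k$ be the density of its kernel. Then
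$$\mathbf E_{\tilde Q}\psi-\mathbf E_P\psi=\iint\rho(x)k(x,x')\langle\eta(x),\psi(x')-\psi(x)\rangle\,dx\,dx'\ge0 .$$
For every $\varepsilon>0$, the first-order Taylor remainder of $\phi$ is at most $\varepsilon\|x-x'\|+C_\varepsilon\|x-x'\|^p$. By Hölder's inequality, $\mathbf E_{\tilde Q}\phi-\mathbf E_P\phi\le(1+2\vartheta)\delta\Upsilon(\phi)+o(\delta)$, uniformly in $Q$. Therefore
$$\begin{aligned}\mathbf E_QJ-\mathbf E_PJ&\le2\vartheta\delta\operatorname{Lip}(J)+(\mathbf E_{\tilde Q}-\mathbf E_P)(J+\psi)\\&\le\delta\big[2\vartheta\operatorname{Lip}(J)+(1+2\vartheta)\Upsilon(\phi)+C_\vartheta\Upsilon(J+\psi-\phi)\big]+o(\delta).\end{aligned}$$
Divide by $\delta$. Let $\delta\to0$, then $\phi\to J+\psi$ in $\mathcal E$, then $\vartheta\to0$. The resulting bound is $\Upsilon(J+\psi)$.

*Lower bound.* Modulo constants, $(\mathcal E,\Upsilon)$ is a reflexive Banach space, so the minimum $d=\Upsilon^{\rm bl}(J)$ is attained. We may assume $d>0$. Write $\|\cdot\|_{-1}$ for the norm of the dual space.

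Let $\sigma=(\sigma_y)$ be bounded with $\int\sigma_y=0$ for each $y$, acting by $\langle\sigma,\phi\rangle=\sum_y\int\sigma_y\phi_y$. By the Hahn–Banach theorem there is $v$ with $L^p(P)$ norm $\|\sigma\|_{-1}$ such that $\langle\sigma,\phi\rangle=\sum_y\int\langle v_y,\nabla\phi_y\rangle\,dP_y$. For small $s$, the densities $\rho_y+s\sigma_y$ therefore solve the continuity equation with velocity $v_y\rho_y/(\rho_y+s\sigma_y)$. By (1),
$$\mathcal W_p(P,P+t\sigma)\le t\|\sigma\|_{-1}(1+O(t)).\tag{4}$$

For a bounded Borel function $k\ge0$ on $\mathcal X^2$, consider the kernel that jumps from $x$ with sub-probability density $tk(x,\cdot)$ and otherwise stays at $x$. It produces $P+t\sigma^k$, where $\sigma^k$ is bounded and
$$\langle\sigma^k,\phi\rangle=\iint\rho(x)k(x,x')\langle\eta(x),\phi(x')-\phi(x)\rangle\,dx\,dx' .$$
The functionals $\sigma^k$ form a convex cone whose dual cone is exactly $\mathcal C$.

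Separate $J+\mathcal C$ from the open ball of radius $d$ about the origin. This gives a functional of norm one that is nonnegative on $\mathcal C$ and at least $d$ at $J$. By reflexivity and the bipolar theorem, it is a norm limit of functionals $\sigma^k$. So for every $\varepsilon>0$ some $\sigma^k\ne0$ satisfies $\langle\sigma^k,J\rangle\ge(d-\varepsilon)\|\sigma^k\|_{-1}$. By (4), $V^{\rm bl}(\delta)\ge V(0)+(d-\varepsilon)\delta-o(\delta)$. ∎

## B Diffusion Attack

**Proof of Proposition 4.3.** The semigroup is symmetric and $T_t1=1$. Hence $(PT_s)_y=u_{y,s}P_X$ with $u_{y,s}=T_s\eta_y$, and $\sum_yu_{y,s}=1$. The Markov property gives $u_{y,s}\ge\min\eta_y>0$, and the spectral theorem gives $u_{y,s}\to\eta_y$ in $W^{1,2}$ as $s\to0$. For $\phi\in W^{1,2}$,
$$\frac d{ds}\int\phi\,u_{y,s}\,dP_X=-\int\langle\nabla\phi,\nabla u_{y,s}\rangle\,dP_X .$$
Taking $\phi=J_y$ and summing over $y$ gives the expansion of the loss, because $-\nabla\eta_y=\eta_y\nabla J^*_y$. The same identity is the continuity equation with velocity $-\nabla\log u_{y,s}$. Its kinetic energy $\sum_y\int\|\nabla u_{y,s}\|_2^2/u_{y,s}\,dP_X$ tends to $\Upsilon(J^*)^2$, and (1) gives the bound on the distance. ∎

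## C Value of the Labels

**Lemma C.1.** *Let $\psi\in\mathcal C$. Almost everywhere, $\sum_y\eta_y\nabla\psi_y=0$, and the matrix $M=-\sum_y\nabla\eta_y\otimes\nabla\psi_y$ is symmetric and positive semidefinite.*

*Proof.* Adding the defining inequalities for $(x,x')$ and $(x',x)$ gives
$$\langle\eta(x')-\eta(x),\psi(x')-\psi(x)\rangle\le0\qquad\text{for a.e. }(x,x').\tag{5}$$
At almost every $x$, the map $\eta$ is differentiable and $r^{-1}(\psi(x+rh)-\psi(x))\to D\psi(x)h$ in $L^1_{\rm loc}(dh)$ (Evans and Gariepy, 2015, §6.1). In the limit, the defining inequality becomes $\langle\eta,D\psi\,h\rangle\ge0$ for all $h$, which is the first claim. Likewise (5) becomes $h^\top Mh\ge0$. Finally, the distributional curl of $\sum_y\eta_y\nabla\psi_y=0$ gives $M=M^\top$. ∎

For $m=2$ put $u=\psi_2-\psi_1$. The lemma gives
$$\nabla\psi_1=-\eta_2\nabla u,\qquad\nabla\psi_2=\eta_1\nabla u,\qquad M=\nabla\eta_1\otimes\nabla u.\tag{6}$$

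**Proof of Corollary 4.2.** By (5), the law of $(\eta_1,u)$ is supported on a monotone subset of $\mathbb R^2$. By the coarea formula, $\eta_1$ has an absolutely continuous law. Hence $u=\gamma(\eta_1)$ a.e. for a nondecreasing $\gamma$, and $\gamma$ is differentiable at $\eta_1(x)$ for a.e. $x$. So $\nabla u=a(\eta_1)\nabla\eta_1$ with $a=\gamma'\ge0$. By (6),
$$\Upsilon(J+\psi)^2=\Upsilon(J)^2+\mathbf E_P\big[\eta_1\eta_2(2a\alpha+a^2\beta)\big].$$
The integrand is minimized by $a=\alpha^-/\beta$, which lies in $L^2(\beta\,dP)$ by the Cauchy–Schwarz inequality. This minimizer can be approximated in that space by continuous functions $a\ge0$. Each such $a$ comes from an element of $\mathcal C$, namely
$$\psi_1=-\int_0^{\eta_1}(1-t)a(t)\,dt,\qquad\psi_2=\int_0^{\eta_1}t\,a(t)\,dt.\qquad∎$$

**Notation.** For $\pi\in\Delta$ let $N_\pi=\{w\in\mathbb R^m:\langle\pi,w\rangle=0\}$, with the inner product $(w,w')_\pi=\sum_y\pi_yw_yw'_y$. For a linear map $\mathsf F:\mathbb R^n\to N_\pi$ with rows $\mathsf F_y$, put
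$$\mathcal N(\mathsf F)^2=\sum_y\pi_y\|\mathsf F_y\|_*^2 .$$
Any operator $\mathsf U$ on $N_\pi$ has the form $(\mathsf Uw)_y=(u^y,w)_\pi$, where $u^y\in N_\pi$ and $\sum_y\pi_y|u^y|_\pi^2=\|\mathsf U\|_{\rm HS}^2$. The triangle and Cauchy–Schwarz inequalities give $\|(\mathsf{UF})_y\|_*\le|u^y|_\pi\,\mathcal N(\mathsf F)$. Hence
$$\mathcal N(\mathsf{UF})\le\|\mathsf U\|_{\rm HS}\,\mathcal N(\mathsf F).\tag{7}$$

**Proof of sufficiency in Theorem 4.4 and of the upper bound in Theorem 4.5.** Fix $\psi\in\mathcal C$. We compare the integrands of $\Upsilon(J)$ and $\Upsilon(J+\psi)$ at a point where Lemma C.1 holds.

Let $m=2$ and $J=\ell\circ\eta$. If $\nabla\eta_1=0$, then $DJ=0$. Otherwise (6) and the lemma show that $\nabla\psi_y$ is a nonnegative multiple of $-\nabla\eta_y$. So is $\nabla J_y$, because $J\in\mathcal C$. In both cases $\|\nabla J_y+\nabla\psi_y\|_*\ge\|\nabla J_y\|_*$, which settles case (i).

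Now let $p=2$. By homogeneity it suffices to treat $J=J^*$. Put $\pi=\eta(x)$, $\mathsf A=DJ^*(x)$, $\mathsf B=D\psi(x)$ and $\mathsf F=\mathsf A+\mathsf B$. These maps take values in $N_\pi$, and $\mathsf A^*\mathsf B=M$.

If $\|a\|_*^2=a^\top\mathsf Ga$ for a positive definite $\mathsf G$, then
$$\mathcal N(\mathsf F)^2=\mathcal N(\mathsf A)^2+2\operatorname{tr}(\mathsf GM)+\mathcal N(\mathsf B)^2\ge\mathcal N(\mathsf A)^2 .$$
This settles case (iii).

For a general norm, $M\succeq0$ gives $|(\mathsf A-\mathsf B)h|_\pi\le|\mathsf Fh|_\pi$ for all $h$. So $\mathsf A-\mathsf B=\mathsf{UF}$ for some contraction $\mathsf U$ of $N_\pi$. Equivalently,
$$\mathsf A=\Gamma\mathsf F,\qquad\Gamma=\tfrac12(I+\mathsf U).$$
Since $\|\mathsf U\|_{\rm HS}\le\sqrt{m-1}$, inequality (7) proves the upper bound in Theorem 4.5.

Finally let $m=3$, so that $\dim N_\pi=2$. If $\mathsf F$ has rank at most one, precompose $\Gamma$ with the orthogonal projection onto the range of $\mathsf F$. The result has Hilbert–Schmidt norm at most one, so (7) gives $\mathcal N(\mathsf A)\le\mathcal N(\mathsf F)$. If $\mathsf F$ is onto, then $\Gamma$ is symmetric, because $\mathsf F^*\Gamma\mathsf F=\mathsf A^*\mathsf A+M$. Its eigenvalues satisfy $1\ge\lambda_1\ge\lambda_2\ge0$, and $\Gamma=\lambda_2I+(\lambda_1-\lambda_2)\Pi$ for an orthogonal projection $\Pi$ of rank one. By (7), $\mathcal N(\mathsf A)\le\lambda_1\mathcal N(\mathsf F)$. This settles case (ii). ∎

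**Test Distributions.** Fix $\pi\in\Delta$ and let $\mathbb T=\{\xi\in\mathbb R^m:\sum_y\xi_y=0\}$. By properness, $\Lambda=-D\ell(\pi)$ maps $\mathbb T$ into $N_\pi$, and $\langle\xi,\Lambda\zeta\rangle=-D^2H(\pi)[\xi,\zeta]$. Hence $\Lambda$ is a bijection, and $[w,b]=\langle\Lambda^{-1}w,b\rangle$ is an inner product on $N_\pi$.

Given a linear map $Z:\mathbb R^n\to\mathbb T$, take $P_X$ uniform and $\eta(x)=\pi+\varepsilon Zx$ with $\varepsilon>0$ small. Let $J=\ell\circ\eta$, and let $a_y$ be the rows of $\Lambda Z$. For $b\in N_\pi$, the function $\psi_y=\frac12(\langle\eta,b\rangle-b_y)^2$ belongs to $\mathcal C$, because the mean minimizes the squared error. We have
$$\nabla J_y=-\varepsilon a_y+O(\varepsilon^2),\qquad\nabla\psi_y=-\varepsilon b_yZ^\top b+O(\varepsilon^2).$$
So for any finite family $(b^j)$ in $N_\pi$,
$$\lim_{\varepsilon\to0}\frac{\Upsilon(J)^q}{\varepsilon^q}=\sum_y\pi_y\|a_y\|_*^q,\qquad\limsup_{\varepsilon\to0}\frac{\Upsilon^{\rm bl}(J)^q}{\varepsilon^q}\le\sum_y\pi_y\Big\|a_y+\sum_jb^j_yZ^\top b^j\Big\|_*^q.\tag{8}$$

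**Proof of necessity in Theorem 4.4.** Let $m\ge3$ and suppose the identity holds for all $P$. Applying (8) to the single vector $\sqrt s\,b$ gives
$$\sum_y\pi_y\|a_y+s\,b_yZ^\top b\|_*^q\ge\sum_y\pi_y\|a_y\|_*^q\qquad(s\ge0,\ b\in N_\pi).\tag{9}$$

*The order.* Let $F(w)=\sum_y\pi_y|w_y|^q$ on $N_\pi$. For $w\ne0$ take $Zx=x_1\Lambda^{-1}w$. Then (9) reads $F(w+s[w,b]b)\ge F(w)$, so $[w,b]\,DF(w)b\ge0$ for all $b$. If $[w,b]=0$, applying this to $b+tw$ and letting $t\to0$ from both sides gives $DF(w)b=0$.

Thus $F$ is constant on the spheres of $[\cdot,\cdot]$, which are connected because $m\ge3$. By homogeneity,
$$F(w)^{2/q}=c(\pi)\,[w,w]\qquad\text{for some }c(\pi)>0.\tag{10}$$
In particular, $F^{1/q}$ obeys the parallelogram law. Take $\pi_1=\pi_2=t$ and $w^i=e_i-t\mathbf 1$ for $i=1,2$. Since $q>1$, we have $t^{-1}F(r_1w^1+r_2w^2)\to|r_1|^q+|r_2|^q$ as $t\to0$. In the limit the parallelogram law becomes $2\cdot2^{2/q}=4$. Hence $p=q=2$.

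*The loss.* Polarizing (10) gives $(\Lambda\xi,b)_\pi=c(\pi)\langle\xi,b\rangle$ for all $\xi\in\mathbb T$ and $b\in N_\pi$. So the vector with entries $\pi_y(\Lambda\xi)_y-c(\pi)\xi_y$ is a multiple of $\pi$. Its entries sum to zero, so it vanishes. This says that
$$d\ell_y=-c\,d\pi_y/\pi_y\quad\text{on }\Delta .$$
In particular $c$ is $C^1$, and differentiating gives $dc\wedge d\pi_y=0$ for every $y$. For $m\ge3$ the forms $d\pi_1$ and $d\pi_2$ are independent. Hence $c$ is constant and $\ell$ is logarithmic.

*The norm.* Let $m\ge4$ and normalize $c=1$. There is nothing to prove for $n=1$. Otherwise let $\nu$ be the restriction of $\|\cdot\|_*^2$ to a two-dimensional subspace. It is differentiable at the origin and almost everywhere.

Fix differentiability points $a_1,a_2,a_3$ whose triangle has the origin in its interior. Let $a_4$ be any differentiability point, and let $a_y=0$ for $y>4$. There is $\pi\in\Delta$ with $\sum_y\pi_ya_y=0$. If $Z$ has rows $\pi_ya_y$, then $\Lambda Z$ has rows $a_y$. Differentiating (9) at $s=0$, with $\zeta_y=\pi_yb_y$, gives
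$$\Big\langle\sum_y\zeta_y\nabla\nu(a_y),\ \sum_y\zeta_ya_y\Big\rangle\ge0\qquad(\zeta\in\mathbb T).$$
Write $a_4=\sum_{y\le3}\lambda_ya_y$ with $\sum_y\lambda_y=1$. Take
$$\zeta=(-\lambda_1,-\lambda_2,-\lambda_3,1,0,\dots,0)+t\zeta',$$
where $\zeta'\in\mathbb T$ is supported on $\{1,2,3\}$. The vectors $\sum_y\zeta'_ya_y$ fill the plane. Letting $t\to0$ from both sides therefore yields $\nabla\nu(a_4)=\sum_{y\le3}\lambda_y\nabla\nu(a_y)$.

So $\nabla\nu$ agrees a.e. with an affine map. Since $\nu$ is locally Lipschitz and homogeneous of degree two, it is a quadratic form. The dual norm thus obeys the parallelogram law, and both norms come from inner products. ∎

**Proof of the lower bound in Theorem 4.5.** Let $\pi$ be uniform, and let $k$ be the power of two with $2k\le m<4k$. The vectors $v_i=e_{2i-1}-e_{2i}$, $i\le k$, are orthogonal in $N_\pi$ and have equal length. Put $\mathsf Fh=\sum_{i\le k}h_iv_i$.

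Let $\mathsf H$ be the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm k^{-1/2}$. Let $\Gamma$ act as $\frac12I+\frac14\mathsf H$ on the basis $(v_i)$, and as the identity on its orthogonal complement in $N_\pi$. Then $0\prec\Gamma\preceq I$, so $\Gamma^{-1}-I=\sum_j(b^j,\cdot)_\pi b^j$ for some $b^j\in N_\pi$.

Take $Z=\operatorname{diag}(\pi)\Gamma\mathsf F$, so that $\Lambda Z=\Gamma\mathsf F$. The two right-hand sides in (8) are then $\mathcal N(\Gamma\mathsf F)^2$ and $\mathcal N(\mathsf F)^2$. Both maps have $2k$ nonzero rows. Those of $\mathsf F$ have $l_1$ norm one, and those of $\Gamma\mathsf F$ have $l_1$ norm at least $\sqrt k/4>\sqrt m/8$. A sufficiently small $\varepsilon$ gives the claim. ∎

## D Blind Adversarial Training

For an entropy $H$, let $\bar H$ be its extension to nonnegative vectors that is homogeneous of degree one. Its gradient is the associated proper loss.

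**Proof of Proposition 4.6.** The upper bounds follow by choosing $f=\eta$. For the lower bounds, take a bounded $\sigma$ with $\int\sigma_y=0$ for each $y$. By properness, every $f$ satisfies
$$\mathbf E_{P+t\sigma}[\ell\circ f]\ge\int\bar H\big((\rho_y+t\sigma_y)_y\big)\,dx=\mathbf E_P[\ell\circ\eta]+t\langle\sigma,\ell\circ\eta\rangle+O(t^2).$$
Combine this with (4). In the blind case, use the functionals $\sigma^k$ chosen in Appendix A. In the unrestricted case, use all bounded $\sigma$. These are dense in the dual space, since only constants annihilate them. ∎

The same proof applies to the convex loss $L(z,y)=\|z-e_y\|_2^2$ with $f$ valued in $\mathbb R^m$. This loss is regular, proper and not logarithmic. By Theorem 4.4, for every $m\ge3$ and $1<p<\infty$ the two training values differ for some $P$ and all small $\delta>0$.

**Proof of Theorem 4.7.** For $c\in[0,1]$ put
$$R_c(Q)=\min_{D\subset\mathcal X}\{cQ_2(D)+(1-c)Q_1(D^c)\}=\int\min\{c\eta_2^Q,(1-c)\eta_1^Q\}\,dQ_X .$$
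The minimum over Borel sets is attained at $D=\{\eta_1^Q>c\}$. We use Blackwell's theorem for dichotomies (Blackwell, 1953; Torgersen, 1991): if $Q$ and $Q'$ have the same label marginal, then $Q'=QK$ for some kernel if and only if $R_c(Q')\ge R_c(Q)$ for all $c$.

For a continuous concave $H$ on $[0,1]$, let $\mathcal H(Q)=\int H(\eta_1^Q)\,dQ_X$. If $H\in C^2[0,1]$ and $H''<0$, set
$$\ell_1(u)=H(u)+(1-u)H'(u),\qquad\ell_2(u)=H(u)-uH'(u).$$
Then $\ell_1$ is strictly decreasing and $\ell_2$ is strictly increasing. Moreover, $\mathcal H(Q)$ is the infimum of $\mathbf E_Q[\ell\circ u]$ over continuous $u:\mathcal X\to[0,1]$. So $\mathcal H$ is concave and weakly upper semicontinuous. By uniform approximation, these two properties hold for every continuous concave $H$, and in particular for $R_c$. Blackwell's theorem now shows that $B^{\rm bl}_\delta(P)$ is convex and compact.

*Step 1: for every continuous concave $H$, the maxima of $\mathcal H$ over $B^{\rm bl}_\delta(P)$ and $B_\delta(P)$ agree.* By approximation, assume $H\in C^2$ and $H''<0$. Fix $\varepsilon\in(0,1)$. Choose $Q^0\in B_\delta(P)$ to maximize $\mathcal H(Q^*)$, where $Q^*=\varepsilon P+(1-\varepsilon)Q^0$. Let $(X,X',Y)$ be an optimal coupling of $P$ and $Q^0$, and let $u$ be a Borel version of $\eta_1^{Q^*}$. Define the event
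$$E=\{\ell_Y(u(X'))<\ell_Y(u(X))\}.$$
On $E$, reset $X'$ to $X$ with probability $t$. This does not increase the transport cost, and it changes $Q^*$ by $t\sigma$ with $|\sigma|\le Q^*/\varepsilon$. Since $\bar H$ has the bounded gradient $(\ell_1,\ell_2)$, dominated convergence gives
$$\frac d{dt}\Big|_{0+}\mathcal H(Q^*+t\sigma)=(1-\varepsilon)\,\mathbf E\big[\big(\ell_Y(u(X))-\ell_Y(u(X'))\big)\mathbf 1_E\big].$$
Maximality forces $E$ to be null. So, almost surely, $u(X')\le u(X)$ when $Y=1$ and $u(X')\ge u(X)$ when $Y=2$. With $D=\{u>c\}$,
$$R_c(Q^*)=cQ_2^*(D)+(1-c)Q_1^*(D^c)\ge cP_2(D)+(1-c)P_1(D^c)\ge R_c(P).$$
Hence $Q^*\in B^{\rm bl}_\delta(P)$. By concavity, $\mathcal H(Q^*)\ge\varepsilon\mathcal H(P)+(1-\varepsilon)\max_{B_\delta(P)}\mathcal H$. Let $\varepsilon\to0$.

*Step 2: one attack for all thresholds.* Fix $Q\in B_\delta(P)$ and thresholds $c_1,\dots,c_k$. Consider the vectors in $\mathbb R^k$ lying coordinatewise below $(R_{c_i}(Q'))_i$ for some $Q'\in B^{\rm bl}_\delta(P)$. They form a closed convex set. If $(R_{c_i}(Q))_i$ lay outside it, a separating functional would have nonnegative coefficients $\lambda_i$. This would contradict Step 1 for $\sum_i\lambda_iR_{c_i}$.

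By the finite intersection property, some $Q'\in B^{\rm bl}_\delta(P)$ satisfies $R_c(Q')\ge R_c(Q)$ for all $c$. Blackwell's theorem gives $Q'=PK=QK'$.

*Step 3: training.* By Sion's minimax theorem, some $Q\in B_\delta(P)$ satisfies $\inf_f\mathbf E_QL(f(x),y)=\inf_fV(\delta;f)$. Take $Q'$ from Step 2. For continuous $f$, Jensen's inequality gives
$$V^{\rm bl}(\delta;f)\ge\mathbf E_{Q'}L(f(x),y)\ge\mathbf E_QL(K'f(x),y)\ge\inf_{\tilde f}V(\delta;\tilde f).$$
The last step holds because $K'f$ is a $Q_X$-a.e. limit of uniformly bounded continuous maps. The reverse inequality between the two infima is immediate. ∎

## E Bounds on Adversarial Accuracy

**Proof of Theorem 5.1.** Let $\kappa$ be a common Lipschitz constant of the functions $\eta_y-\eta_z$. The constants $c,C>0$ below do not depend on $\delta$ or on the small parameter $w$.

*Upper bounds.* If $g(x')\ne g(x)$, then $\tau(x)\le\kappa\|x-x'\|$. For $p=\infty$ this gives $A-A_\delta\le C\delta$, which proves both upper bounds. For $p<\infty$, Markov's inequality gives $A-A_\delta\le Cw+(\delta/w)^p$, and we take $w=\delta^{p/(p+1)}$.

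For blind attacks with $p<\infty$, we compare $g$ with a randomized classifier. Put $\tau_y=\max_z\eta_z-\eta_y$ and
$$h_y=\frac{(w-\tau_y)^+}{\sum_z(w-\tau_z)^+}.$$
Since $h_{g(x)}(x)\ge1/m$, the vector $h'=(mh-e_g)/(m-1)$ is also a probability vector. For $Q=PK$ we have $\mathbf E_Qh'=\mathbf E_P[Kh']\le A$, because $g$ is optimal under $P$. This is where blindness is used. It follows that
$$A-Q(S)\le m\,(A-\mathbf E_Qh).\tag{11}$$

On clean data,
$$A-\mathbf E_Ph=\int\sum_yh_y\tau_y\,dP_X\le w\,P_X(\tau<w)\le Cw^2 .$$
The map $h$ is $C/w$-Lipschitz. Also $h(x')=h(x)$ whenever $\tau(x)>2w$ and $\|x-x'\|\le w/\kappa$. Therefore
$$|h_y(x')-h_y(x)|\le Cw^{-1}\|x-x'\|\,\mathbf 1_{\{\tau(x)\le2w\}}+\mathbf 1_{\{\|x-x'\|>w/\kappa\}} .$$
Integrate this against an optimal coupling of $P$ and $Q$. By (11) and the inequalities of Hölder and Markov,
$$A-A^{\rm bl}_\delta\le C\big(w^2+\delta w^{-1/p}+(\delta/w)^p\big).$$
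For $w=\delta^{p/(2p+1)}$ and $\delta\le1$, each of the three terms is at most $\delta^{2p/(2p+1)}$.

*Lower bounds.* We work near the point in Assumption 5.1, where $g\in\{i,j\}$. After permuting coordinates and possibly exchanging $i$ and $j$, write $x=(t,z)$ so that $d=\eta_i-\eta_j$ satisfies $\partial_td\ge c$. Then $d$ vanishes on a graph $t=\gamma(z)$, for $z$ in a fixed small ball. Let $I_z=[\gamma(z)-w,\gamma(z)+w]$, with upper half $I_z^+$ and lower half $I_z^-$.

An attacker with labels can reflect the images of class $i$ from $I_z^+$ into $I_z^-$. This lowers the accuracy by at least $cw$ at distance at most $Cw^{1+1/p}$, which proves the first estimate.

The blind attacker takes each image with $t\in I_z$ and redraws $t$ from the normalized density $\rho(\cdot,z)$ on $I_z$. This preserves $P_X$. On $I_z$ it replaces $\rho_y$ by $\rho\bar\eta_y$, where $\bar\eta_y$ is the $\rho$-weighted mean of $\eta_y$ on that interval.

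The old and new densities have equal mass on $I_z$ and differ by at most $Cw$. Their distribution functions thus differ by at most $Cw^2$. Both densities are bounded below, so the monotone coupling moves each point by at most $Cw^2$. The total mass involved is at most $Cw$. Hence
$$\mathcal W_p(P,Q)\le Cw^{2+1/p}.$$

Let $\mu_\pm\asymp w$ be the $\rho$-masses of $I_z^\pm$. Let $\bar d_\pm$ and $\bar d$ be the $\rho$-weighted means of $d$ on $I_z^\pm$ and $I_z$. Then $\bar d_+\ge cw$ and $\bar d_-\le0$. The accuracy lost on the fibre is
$$\int_{I_z^+}\rho(\eta_i-\bar\eta_i)\,dt+\int_{I_z^-}\rho(\eta_j-\bar\eta_j)\,dt=\int_{I_z^+}\rho(d-\bar d)\,dt=\frac{\mu_+\mu_-}{\mu_++\mu_-}(\bar d_+-\bar d_-)\ge cw^2 .$$
Integrating over $z$ and taking $w=c\,\delta^{p/(2p+1)}$, read as $c\sqrt\delta$ when $p=\infty$, completes the proof. ∎
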